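\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm E}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\widetilde\beta}
\newcommand{\hb}{\widehat\beta}
\newcommand{\T}{^{\top}}

\title{Prediction Inference via Leave-Few-Out U-learning:\\ The Jackknife Absorbs the Bias of the LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
U-learning averages Lasso fits over subsamples of size $r$ and attaches a jackknife standard error to each prediction. We determine when the resulting interval covers the true mean outcome of new subjects, with $p\ge n$ features and no sparsity assumption. If $(n-r)\log p/n\to0$, the jackknife asymptotically bounds the whole squared prediction error, bias included, with constant one. This holds for correlated sub-Gaussian designs, heteroscedastic errors and every coefficient vector in the $\ell_1$ ball. For elliptical designs, among others, the usual normal interval then covers at least the nominal fraction of subjects without any debiasing, and its length has the minimax order. The condition on $r$ is sharp. For standard Gaussian designs, the worst-case coverage tends to the nominal level if and only if it holds. The worst-case coverage tends to zero when $(n-r)\log p/n\to\infty$, which includes all the small subsamples used in H\'ajek projection theory.
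\end{abstract}

\section{Introduction}

An epigenetic clock predicts age from tens of thousands of methylation sites, often after training on about a thousand subjects. The signal is spread over many sites, so a penalized fit is substantially biased. An error bar for a subject's prediction has to account for this bias as well as for sampling noise. Resampling is the most convenient source of error bars, but it is designed to measure only the noise.

High-dimensional inference usually removes the bias explicitly \cite{zz,jm}. Linear functionals $x_*\T\beta$ can be treated in this way \cite{zb}, but the price is high for a subject with a dense feature vector. The shortest honest interval over $s$-sparse coefficients then has length of order $s\sqrt{\log p/n}$ \cite{cg}, which stops shrinking at $s\asymp\sqrt{n/\log p}$. A natural alternative is to require coverage for most subjects, as has long been done for smoothing splines \cite{wahba,nychka,clm}. Conformal intervals \cite{lei} cover most subjects, but their target is the noisy outcome, and so they do not shrink either.

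A separate literature views subsampled ensembles as U-statistics \cite{mh,wa} and estimates their variance by the infinitesimal jackknife \cite{efron} or related methods \cite{juergens,xzs}. These intervals are centered at the expected prediction, and they reach the regression function only when the bias is shown or assumed to be negligible \cite{wa,ml}. Fei and Li \cite{fl} proposed this approach, under the name U-learning, for the $\ell_1$-constrained Lasso without sparsity. They assert coverage of the regression function when $r\log p/n\to0$. Their proof, however, treats the subsample prediction as unbiased, and we will see that the bias cannot be left out. This leaves open whether any subsample size makes their interval valid.

We show that the interval is valid under the mirror image of their condition,
\begin{equation}\label{mirror}
(n-r)\log p/n\longrightarrow0 .
\end{equation}
The reason is not that the bias becomes small. It can exceed the standard deviation by a factor of $\sqrt{\log p}$. The jackknife is known to overestimate variance \cite{es,ekp}, and under \eqref{mirror} the excess turns out to be enough to pay for the squared bias. Our results are as follows: i) the jackknife equals the squared prediction error plus a nonnegative term, which vanishes when the constraint is tight and the signal is strong; ii) the unmodified interval covers at least the nominal fraction of new subjects, conditionally on the training data; iii) condition \eqref{mirror} is necessary as well as sufficient; iv) no interval with this kind of coverage has a worst-case length of smaller order.

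Several earlier ideas are close to ours. Wahba \cite{wahba} observed that the average posterior variance of a spline tracks its average squared error. Meyer and Woodroofe \cite{mw} bounded the in-sample risk of cone-constrained least squares by its degrees of freedom under Gaussian errors, and Bellec and Zhang \cite{bz} studied the fluctuations in the underlying Stein identity. Auddy et al.\ \cite{auddy} bounded the change in the elastic net active set when one observation is deleted, in order to justify approximate cross-validation. Confidence balls based on risk estimation \cite{nv} also yield intervals for most subjects, by a different route. Harris and Breheny \cite{hb1,hb2} proposed biased Lasso intervals with average coverage over \emph{coefficients}, supported by a Bayesian argument and simulations, and found that the bootstrap does not achieve it. To our knowledge, neither the out-of-sample bound by the jackknife nor the threshold \eqref{mirror} has been established before.

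Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

\section{U-learning for Prediction Inference}

Let $Z_i=(y_i,x_i)$, $i=1,\ldots,n$, be i.i.d.\ copies of $(y,x)\in\mathbb R\times\mathbb R^p$, where
\[
y=f_0(x)+\eps,\qquad f_0(x)=x\T\beta .
\]
We work without an intercept. Write $\Sigma=\E xx\T$, $\|v\|_\Sigma^2=v\T\Sigma v$, and $\|\cdot\|$ for the Euclidean norm. For $S\subset\{1,\ldots,n\}$, let $y_S$, $X_S$ and $\eps_S$ collect the rows in $S$. The Lasso fit on $S$ is
\[
\tb_S=\mathop{\rm argmin}_{\|b\|_1\le K}\|y_S-X_Sb\|^2,
\]
with ties resolved by least Euclidean norm. Its error is $h_S=\tb_S-\beta$ and its residual is $\widehat\eps_S=y_S-X_S\tb_S$.

\subsection{The procedure}

For a test point $x_*$, the procedure of \cite{fl} is the following.
\begin{enumerate}
\item Choose subsamples $S_1,\ldots,S_B$ of size $r<n$. Put $J_{ji}=I(i\in S_j)$ and $J_{\cdot i}=B^{-1}\sum_jJ_{ji}$.
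\item Form the ensemble $\hb=B^{-1}\sum_j\tb_{S_j}$.
\item Compute
\[
\widehat\sigma_*^2=\frac{n-1}{n}\Big(\frac n{n-r}\Big)^2\sum_{i=1}^n\Big\{\frac1B\sum_{j=1}^B(J_{ji}-J_{\cdot i})\,x_*\T(\tb_{S_j}-\hb)\Big\}^2=:x_*\T\widehat Vx_* .
\]
\item Report the interval $x_*\T\hb\pm z_{1-\alpha/2}\widehat\sigma_*$.
\end{enumerate}
When $r=n-1$ and every subsample is used once, this takes $n$ fits and $\widehat\sigma_*^2$ is the classical jackknife.

Let $x_*$ be a new subject drawn from the law of $x$, and let $\mathcal D$ denote the training data together with the subsamples. The fraction of subjects covered is
\[
\CP=\Pr\big\{|x_*\T\hb-f_0(x_*)|\le z_{1-\alpha/2}\widehat\sigma_*\,\big|\,\mathcal D\big\}.
\]
This is the population version of the coverage reported in the simulations of \cite{fl}. Averaging the squared error and the reported variance over subjects gives
\[
\MSE=\|\hb-\beta\|_\Sigma^2,\qquad \bar\sigma^2=\E(\widehat\sigma_*^2\mid\mathcal D)=\tr\Gamma,\qquad\text{where }\Gamma=\Sigma^{1/2}\widehat V\Sigma^{1/2}.
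\]

\subsection{Why the jackknife can see the bias}

If $\|\beta\|_1\le K$, optimality of $\tb_S$ gives $\widehat\eps_S\T X_Sh_S\ge0$. Hence
\begin{equation}\label{basic}
\|X_Sh_S\|^2\le\|X_Sh_S\|^2+\widehat\eps_S\T X_Sh_S=\eps_S\T X_Sh_S=:W_S .
\end{equation}
The following heuristic explains our results. Suppose $\Sigma=I$, and suppose that the face of the $\ell_1$ ball containing the fit does not depend on any single observation. Observation $i$ then moves the fit by about $\eps_iPx_i/n$, where $P$ projects onto the directions of that face. The jackknife is therefore about $n^{-2}\sum_i\eps_i^2x_i\T P^2x_i$, while $W_S/n$ is about $n^{-2}\sum_i\eps_i^2x_i\T Px_i$. The two agree because $P^2=P$, and \eqref{basic} bounds the entire error by them.

An ensemble replaces $P$ by an average of projections, which is close to a projection only if the subsamples select nearly the same face. Deleting $n-r$ observations moves a coefficient by about $\sqrt{n-r}/n$. A spuriously selected coefficient has size about $(n\log p)^{-1/2}$. Comparing the two gives \eqref{mirror}.

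\section{Theoretical Properties}

\subsection{Validity of the interval}

Fix a constant $L>1$. The law of $(y,x)$ and the quantities $p,K,r,B$ may vary arbitrarily with $n$, subject to the conditions below. Our conclusions are therefore uniform. We write $\lesssim$ for an inequality up to a constant that does not depend on $n$.
\begin{itemize}
\item[(A1)] The eigenvalues of $\Sigma$ are at least $1/L$ and its diagonal entries are at most $L$. Also, $\E\exp\{(x\T v)^2/L^2\}\le2$ whenever $\|v\|_\Sigma=1$.
\item[(A2)] $\E(x\eps)=0$ and $\E\{\exp(\eps^2/L^2)\mid x\}\le2$. Given $x$, the error has density $\exp(-\varphi_x)$, where $\varphi_x\in C^2(\mathbb R)$ and $\varphi_x''\le L$.
\item[(A3)] $\|\beta\|_1\le K$, $K\ge1/L$, $p\ge n$, and $K^2\log^7p=o(n)$.
\item[(A4)] Either every subsample of size $r$ is used once, or the subsamples are drawn independently and uniformly with $n/B\to0$.
\end{itemize}
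Condition (A1) allows strong correlation, since the largest eigenvalue is unrestricted. Condition (A2) allows heteroscedasticity. It also allows a nonlinear regression function, in which case $f_0$ is the best linear predictor. Its density requirement can always be met by adding independent Gaussian noise of a fixed small variance to the responses. Nothing is assumed about the sparsity of $\beta$, the bias, or the H\'ajek projection.

Let $D_N$ be the expected number of nonzero coefficients in a fit on $N$ observations. The first lemma says that few of them are smaller than $(n\log p)^{-1/2}$. It is the source of the threshold.

\begin{lemma}\label{small}
Under (A1)--(A3), for $|T|=N\asymp n$ and $0<t\le1$,
\[
\E\,\#\{j:0<|\tb_{T,j}|<t\}\lesssim t\sqrt{n\log p}\;D_N+p^{-10}.
\]
\end{lemma}

Let $\beta_{(s)}$ retain the $s$ entries of $\beta$ that are largest in absolute value.

\begin{theorem}\label{main}
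Assume (A1)--(A4) and \eqref{mirror}, and let $S=\{1,\ldots,r\}$.
\begin{itemize}
\item[i)] $\bar\sigma^2=\MSE+n^{-1}\widehat\eps_S\T X_Sh_S+o_p(\bar\sigma^2)$, and the middle term is nonnegative. In particular,
\[
\MSE\le\{1+o_p(1)\}\,\bar\sigma^2 .
\]
\item[ii)] $\|\Gamma\|_{\rm op}=o_p(\bar\sigma^2)$.
\item[iii)] $\bar\sigma^2=O_p\Big(\min_{s\ge0}\big\{s\log p/n+(K-\|\beta_{(s)}\|_1)\sqrt{\log p/n}\big\}\Big)$.
\item[iv)] If $\|\beta\|_1=K$, and $\beta$ has $s$ nonzero entries, all of larger order than $\sqrt{s\log p/n}$, then $\MSE/\bar\sigma^2\to1$ in probability.
\end{itemize}
\end{theorem}

Part i) compares two random quantities computed from the same training set, and part iv) shows that its constant cannot be improved. Part ii) ensures that the reported variance is spread over many directions, so that it is not concentrated on a few subjects. Together they give coverage with the usual normal quantile.

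\begin{corollary}\label{cover}
In the setting of Theorem \ref{main}, $\CP\ge1-\alpha-o_p(1)$ in each of the following cases.
\begin{itemize}
\item[a)] $\Sigma^{-1/2}x$ is spherically symmetric and almost surely nonzero, as when $x\sim N(0,\Sigma)$. Here $\CP\to1-\alpha$ in probability under the conditions of part iv).
\item[b)] $\Sigma^{-1/2}x$ has independent centered coordinates, the absolute row sums of $\Sigma^{1/2}$ and $\Sigma^{-1/2}$ are at most $L$, and $\|\beta\|_1\le(1-1/L)K$.
\end{itemize}
\end{corollary}

\emph{Remark:} The guarantee is conditional on the training data and averaged over subjects. To condition on the subject instead, run the procedure at level $\alpha\eta$. By Markov's inequality, all but a fraction $\eta+o(1)$ of subjects are then covered with probability at least $1-\alpha$ over the training data.

\subsection{Sharpness}

In this subsection $x\sim N(0,I_p)$, $\eps\sim N(0,1)$ is independent of $x$, $K$ is fixed, and (A3)--(A4) hold. We call this the \emph{standard model}. Put $\kappa_n=(n-r)\log p/n$.

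\begin{theorem}\label{sharp}
In the standard model, let $c_n=\inf_{\|\beta\|_1\le K}\E_\beta\,\CP$.
\begin{itemize}
\item[i)] If $\kappa_n\to0$, then $c_n\to1-\alpha$.
\item[ii)] If $\liminf\kappa_n>0$, then $\limsup c_n<1-\alpha$.
\item[iii)] If $\kappa_n\to\infty$, then $c_n\to0$, even when the infimum is restricted to $\|\beta\|_1\le K/2$.
\end{itemize}
\end{theorem}

\emph{Remark:} Part iii) applies to $r=n^\gamma$ for every $\gamma<1$, and to every fixed sampling fraction below one. In the valid regime, the jackknife need not be a consistent variance estimator. At $\beta=(K,0,\ldots,0)\T$, the proofs show that $\bar\sigma^2$ and $\MSE$ are both of order $\log p/n$, whereas the total variance of $\hb$ is $O(1/n)$. The error there is almost pure bias, and yet the coverage tends to exactly $1-\alpha$.

For fixed $K$, Theorem \ref{main} iii) with $s=0$ gives length $O_p\{(\log p/n)^{1/4}\}$. This order is optimal. The next result adapts the usual minimax argument for $\ell_1$ balls \cite{rwy} to intervals with arbitrary centers.

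\begin{theorem}\label{lower}
In the standard model, for each $\eta\in(0,1)$ there is a finite set $\Theta_\eta\subset\{\|\beta\|_1\le K/2\}$ of vectors with $O(\sqrt{n/\log p})$ nonzero entries such that every interval rule $I$ satisfies
\[
\min_{\beta\in\Theta_\eta}\Pr\nolimits_\beta\big\{f_0(x_*)\in I(x_*),\ |I(x_*)|\le\eta(\log p/n)^{1/4}\big\}\le C\eta^{2/5}+o(1),
\]
where $C$ depends only on $K$.
\end{theorem}

\section{Conclusions}

U-learning with the Lasso gives valid intervals of optimal order for the mean outcomes of new subjects, provided that each fit omits $o(n/\log p)$ observations. The mechanism is that the constraint set contains the truth and is flat at the scale probed by the jackknife. Under these two conditions, the jackknife measures the total error.

The results have limits. The radius $K$ must be an upper bound on $\|\beta\|_1$ chosen in advance, and a cross-validated radius is not covered. Coverage holds for most subjects and not for each one. The power of the logarithm in (A3) has not been optimized. We have proved nothing about neural networks, and it would be useful to know which norm-constrained classes of networks are flat enough for the same argument.

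\appendix
\section{Proofs of Lemma \ref{small}, Theorem \ref{main} and Corollary \ref{cover}}

Put $\ell=\log p$, $w_i=\Sigma^{-1/2}x_i$ and $\psi_i=\varphi_{x_i}'(\eps_i)$, and let $e_j$ be the $j$th unit vector. Define the signed support
\[
A_T=\{\mathrm{sign}(\tb_{T,j})e_j:\tb_{T,j}\ne0\},
\]
and let $q(T,T')=|A_T\triangle A_{T'}|$. For a set $A$ of signed unit vectors, $P[A]$ is the orthogonal projection onto the span of $\{\Sigma^{1/2}(u-u'):u,u'\in A\}$. Write $P_T=P[A_T]$.

Integrating the inequality $\varphi_x(u-t)\le\varphi_x(u)-t\varphi_x'(u)+Lt^2/2$, after exponentiation, over $u$ shows that $\E(e^{t\psi}\mid x)\le e^{Lt^2/2}$. Integrating it over $t$ shows that the error density is bounded. Thus $\psi$ is conditionally centered and sub-Gaussian, and $\E(\eps^2\mid x)\asymp1$. We use standard sub-Gaussian bounds \cite{vershynin}. In particular, a fixed projection $P$ of rank $k$ satisfies $\E\|Pw\|^4\lesssim k^2$ and $\Pr\{\|Pw\|^2>C(k+t)\}\le e^{-t}$.

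An event is \emph{negligible} if its probability can be made at most $p^{-a}$, for any prescribed $a$, by enlarging constants. Every variable whose expectation we take has second moment bounded by a fixed power of $p$. By Cauchy--Schwarz, negligible events therefore contribute $O(p^{-10})$ to expectations, and we omit these terms.

\begin{lemma}\label{good}
Let $|T|=N\asymp n$. There are an integer $m\asymp K\sqrt{n\ell}$ and $\delta\asymp\sqrt{m\ell/n}$ such that, outside a negligible event, the following hold.
\begin{itemize}
\item[(G1)] $\big|\|X_Tv\|^2/N-\|v\|_\Sigma^2\big|\le\delta\|v\|_\Sigma^2$ whenever $v$ is a $2m$-sparse vector plus a multiple of $\beta$.
\item[(G2)] $\|X_T\T\eps_T\|_\infty+\|X_T\T\psi_T\|_\infty\lesssim\sqrt{n\ell}$.
\item[(G3)] The minimizer is unique, $\|\tb_T\|_1=K$, and $|A_T|\le m$.
\end{itemize}
\end{lemma}

Note that $\delta^2\ell\to0$ by (A3). On this event, \eqref{basic} gives $\|h_T\|_\Sigma^2\lesssim K\sqrt{\ell/n}\lesssim\delta^2$.

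\begin{proof}
Bernstein's inequality gives (G2). Covariance concentration on each of at most $p^{2m}$ subspaces of dimension at most $2m+1$ gives (G1).

For (G3), condition on $X=X_T$ and drop the subscript $T$. The vector $u=Xh$ is the projection of $\eps$ onto the polytope $\{X(b-\beta):\|b\|_1\le K\}$. Let $F$ be the face containing $u$ in its relative interior, and let $k=\dim F$. The set of errors leading to $F$ is the sum of its relative interior and its normal cone, and these are orthogonal. This decomposition is familiar from Steiner formulas \cite{mt}. The map $\eps\mapsto\eps+u$ is strongly monotone, hence injective, and has Jacobian $2^k$ on this set. Changing variables and using $\varphi_x''\le L$, we get
\[
\E\big\{2^k\exp(-\psi\T u-L\|u\|^2/2)\,\big|\,X\big\}\le1 .
\]
Thus $k\lesssim|\psi\T u|+\|u\|^2+\ell$ outside a negligible event. By \eqref{basic}, (G2) and $\|h\|_1\le2K$, we have $k+1\le m$ for a suitable $m$.

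The preimage $\widetilde F$ of $F$ is a face of the $\ell_1$ ball. Under (G1), any $m+1$ columns of $X$ are linearly independent. So $\widetilde F$ is not the whole ball, and it is a simplex with at most $k+1$ vertices, on which $X$ is injective. This proves (G3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{small}]
Condition on a design satisfying (G1), on a face $\widetilde F$ with at most $m$ vertices, and on the residual $\widehat\eps$. By the orthogonal decomposition above, $\tb_T$ has conditional density on $\widetilde F$ proportional to
\[
\exp\Big\{-\sum_{i\in T}\varphi_{x_i}\big(\widehat\eps_i+x_i\T(b-\beta)\big)\Big\}.
\]
After changing the signs of columns, $\widetilde F$ is the simplex $\{b_j\ge0,\ \sum_jb_j=K\}$ on $k+1=|A_T|$ coordinates. Define
\[
H(b)=\sum_j\min(b_j,t),\qquad\zeta_j(b)=\min(b_j,t)-b_jH(b)/K .
\]
We have $\sum_j\zeta_j=0$, and $\zeta_j=0$ when $b_j=0$. Thus $\zeta$ is a Lipschitz vector field on the simplex that is tangent to its boundary. The divergence theorem gives $\E\,\mathrm{div}\,\zeta=\E\,\psi\T X\zeta$ under the conditional law.

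Let $n_t$ be the number of coordinates in $(0,t)$. The divergence within the simplex is
\[
\mathrm{div}\,\zeta=n_t-\frac{kH}K-\frac1K\sum_{b_j<t}b_j\ \ge\ n_t-\frac{t|A_T|^2}K .
\]
Also $\|\zeta\|_1\le2H\le2t|A_T|$. The conditional mean of $n_t$ is therefore at most that of $t|A_T|(m/K+2\|X\T\psi\|_\infty)$. Lemma \ref{good} completes the proof.
\end{proof}

For the rest of this section assume $r/n\to1$, and let $D=\max(D_{r-2},D_{r-1},D_r)$. A signed coordinate that is active in only one of two fits is either smaller than $t$ there, or differs between the fits by at least $t$. Lemma \ref{small} and (A1) thus give, for $T,T'$ with sizes in $\{r-2,r-1,r\}$,
\begin{equation}\label{q}
\E\,q(T,T')\lesssim t\sqrt{n\ell}\,D+t^{-2}\,\E\|\tb_T-\tb_{T'}\|_\Sigma^2 .
\end{equation}
For $i\notin T$, put $d_{T,i}=\Sigma^{1/2}(\tb_{T\cup i}-\tb_T)$.

\begin{lemma}\label{one}
For $|T|\in\{r-2,r-1\}$ and $i\notin T$, we have $\E\,q(T,T\cup i)=o(D/\ell^2)$ and
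\begin{align}
\E\|d_{T,i}-\eps_iP_Tw_i/n\|^2&=o(D/n^2),\label{lin}\\
\E\,\eps_i^2\|(P_{T\cup i}-P_T)w_i\|^2&=o(D),\label{proj}\\
\E\big|\eps_iw_i\T d_{T,i}-\eps_i^2\|P_Tw_i\|^2/n\big|&=o(D/n).\label{self}
\end{align}
In particular, $D_{r-2}\sim D_{r-1}\sim D_r\sim D$ and $\E\|d_{T,i}\|^2\lesssim D/n^2$.
\end{lemma}

\begin{proof}
Abbreviate $d=d_{T,i}$, $w=w_i$, $N=|T|$ and $q=q(T,T\cup i)$. Let $\rho_0=y_i-x_i\T\tb_T$ and $\rho=y_i-x_i\T\tb_{T\cup i}=\rho_0-w\T d$. Put
\[
P_-=P[A_T\cap A_{T\cup i}],\qquad P_+=P[A_T\cup A_{T\cup i}],\qquad R=\|(P_+-P_-)w\|^2 .
\]
Both $P_T$ and $P_{T\cup i}$ lie between $P_-$ and $P_+$, and $P_+-P_-$ has rank at most $q$. Given the data in $T$, at most $(2p)^k$ values of $A_{T\cup i}$ have $q=k$, and $w$ is independent of those data. By a union bound, outside a negligible event,
\begin{equation}\label{event}
R\lesssim q\ell,\qquad\|P_+w\|^2\lesssim m\ell,\qquad\eps_i^2+\rho_0^2\lesssim\ell .
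\end{equation}
Since $\|P_+w\|^2\le\|P_Tw\|^2+R$, conditioning on the data in $T$ gives
\begin{equation}\label{lev}
\E\{(\eps_i^2+\rho_0^2)\|P_+w\|^2\}\lesssim D+\ell^2\E q .
\end{equation}

Work on the events of Lemma \ref{good} for $T$ and $T\cup i$, and let $G=N^{-1}\sum_{j\in T}w_jw_j\T$. Both fits have $\ell_1$ norm $K$, so $d=P_+d$. Also $\|P_+(G-I)P_+\|_{\rm op}\le\delta$. Adding the variational inequalities of the two fits gives the first relation in
\begin{equation}\label{kkt}
d\T Gd\le\rho\,w\T d/N,\qquad P_-Gd=\rho P_-w/N .
\end{equation}
The second holds because each fit can be moved both ways along $u-u'$, for $u,u'\in A_T\cap A_{T\cup i}$, without leaving the ball. The first relation implies $\rho w\T d\ge0$. Hence $|\rho|\le|\rho_0|$ and
\begin{equation}\label{crude}
\|d\|\lesssim|\rho_0|\,\|P_+w\|/n .
\end{equation}
Insert \eqref{crude} and \eqref{lev} into \eqref{q}, with $t=n^{-5/6}\ell^{-1/6}$. This gives $\E q\lesssim(\ell/n)^{1/3}(D+\ell^2\E q)$. As $\ell^7=o(n)$, it follows that $\E q=o(D/\ell^2)$. Then \eqref{proj} follows from $\|(P_{T\cup i}-P_T)w\|\le2\sqrt R$ and \eqref{event}.

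Next split $d=d_1+d_2$, where $d_1=P_-d$. By \eqref{kkt},
\[
\|d_1-\rho P_-w/N\|\le\delta\|d\|\qquad\text{and}\qquad d_2\T Gd\le\rho\,w\T d_2/N .
\]
The latter yields $\|d_2\|\le\delta\|d\|+|\rho|\sqrt R/N$. Therefore
\[
\|d-\rho P_Tw/N\|\le2\delta\|d\|+2|\rho_0|\sqrt R/N .
\]
Moreover $\rho-\eps_i=-x_i\T h_T-w\T d$. Here $\|h_T\|_\Sigma\lesssim\delta$, and $|w\T d|\lesssim\delta^2|\rho_0|$ by \eqref{event} and \eqref{crude}. Taking second moments,
\[
\E\|d-\eps_iP_Tw/N\|^2\lesssim(\delta^2D+\ell^2\E q)/n^2=o(D/n^2).
\]
This proves \eqref{lin}, as $N/n\to1$. Finally, the difference in \eqref{self} equals $\eps_i(P_+w)\T(d-\eps_iP_Tw/n)$, so Cauchy--Schwarz and \eqref{lev} give \eqref{self}.
\end{proof}

Two sets $T,T'$ of equal size $r-1$ or $r$ have $|T\setminus T'|\le2(n-r)$. The Efron--Stein inequality \cite{es}, applied conditionally on their common observations, gives
\begin{equation}\label{many}
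\E\|\tb_T-\tb_{T'}\|_\Sigma^2\lesssim(n-r)D/n^2 .
\end{equation}

\begin{lemma}\label{gain}
Let $|S|=r$. Then $D\to\infty$, $\E W_S\asymp D$, and $\Pr(W_S\ge cD)\to1$ for some $c>0$. Moreover,
\begin{equation}\label{W}
\E\Big|W_S-\frac1n\sum_{i\in S}\eps_i^2\|P_{S\setminus i}w_i\|^2\Big|=o(D).
\end{equation}
\end{lemma}

\begin{proof}
Write
\[
W_S=\sum_{i\in S}g_i+\sum_{i\in S}\eps_iw_i\T d_{S\setminus i,i},\qquad g_i=\eps_ix_i\T h_{S\setminus i}.
\]
Each $g_i$ has mean zero given the other observations. By \eqref{self}, $\E W_S\lesssim D$, and the same holds for sets of size $r-1$. Then \eqref{basic} and (G1) give $\E\|h_T\|_\Sigma^2\lesssim D/n$ for $|T|\in\{r-1,r\}$.

To see that $D\to\infty$, consider
\[
Q_S=\max_{\|b\|_1\le K}\big\{2\eps_S\T X_S(b-\beta)-\|X_S(b-\beta)\|^2\big\}=2W_S-\|X_Sh_S\|^2 .
\]
By \eqref{basic}, $W_S\le Q_S\le2W_S$. Take $b=(1-t)\beta\pm tKe_j$, with the sign and coordinate that attain $\|X_S\T\eps_S\|_\infty$. For $0\le t\le1$, this gives
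\begin{equation}\label{Dlow}
D\gtrsim\E Q_S\ge2tK\,\E\|X_S\T\eps_S\|_\infty-Ct^2K^2n .
\end{equation}
For any fixed $J$, the first $J$ coordinates of $X_S\T\eps_S/\sqrt n$ have Gaussian subsequential limits, with covariance at least a fixed multiple of $I_J$. Letting $J$ grow shows that $\E\|X_S\T\eps_S\|_\infty/\sqrt n\to\infty$. The choice $t=1/(K\sqrt n)$ now gives $D\to\infty$.

For $i\ne k$, let $g_i^k=\eps_ix_i\T h_{S\setminus\{i,k\}}$. The products $g_i^kg_k$, $g_ig_k^i$ and $g_i^kg_k^i$ have mean zero. Hence $\E g_ig_k=\E(g_i-g_i^k)(g_k-g_k^i)\lesssim D/n^2$ by Lemma \ref{one}. Also $\E g_i^2\lesssim D/n$. So $\E(\sum_ig_i)^2\lesssim D=o(D^2)$, which together with \eqref{self} proves \eqref{W}. Since $\E(\eps^2\mid x)\asymp1$ and $P_{S\setminus i}$ has rank $|A_{S\setminus i}|-1$, we obtain $\E W_S\asymp D$.

In the notation of the preceding proof, with $T=S\setminus i$,
\[
\eps_i^2-\rho_0^2\le Q_S-Q_T\le\eps_i^2-\rho^2 .
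\]
The left side has second moment $O(\E\|h_T\|_\Sigma^2)=O(D/n)$. By \eqref{crude}, the two sides differ by $O(\rho_0^2\|P_+w\|^2/n)$. This difference has second moment $O(m\ell^2D/n^2)=o(D/n)$, by \eqref{event} and \eqref{lev}. The Efron--Stein inequality gives $\var\,Q_S\lesssim D$. As $\E Q_S\gtrsim D$ and $W_S\ge Q_S/2$, the lower bound on $W_S$ follows.
\end{proof}

The next lemma holds for every $r<n$. Let $\bar\beta$ be the average of $\tb_S$ over all subsamples of size $r$, and let $\bar\beta_{-i}$ be the average over those omitting $i$. Let $\varsigma^2$ be the average of $\|\tb_S-\bar\beta\|_\Sigma^2$. Write $\Gamma=MM\T$, where the $i$th column of $M$ is
\[
\sqrt{\frac{n-1}n}\,\frac n{n-r}\,\frac1B\sum_j(J_{ji}-J_{\cdot i})\Sigma^{1/2}(\tb_{S_j}-\hb).
\]
Let $M_\infty$ be this matrix when all subsamples are used.

\begin{lemma}\label{mc}
The $i$th column of $M_\infty$ is $\sqrt{(n-1)/n}\,\Sigma^{1/2}(\bar\beta-\bar\beta_{-i})$, and $\|M_\infty\|_F^2\le r\varsigma^2/(n-r)$. For independently drawn subsamples,
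\[
\E\big(\|M-M_\infty\|_F^2\mid Z_1,\ldots,Z_n\big)\le\frac{4n}B\,\frac{r\varsigma^2}{n-r}.
\]
\end{lemma}

\begin{proof}
For a uniform subsample $S$, put $\xi=(I(i\in S)-r/n)_{i\le n}$ and $\chi=\Sigma^{1/2}(\tb_S-\bar\beta)$. The covariance of $\xi_i$ with $\tb_S$ is $(1-r/n)(\bar\beta-\bar\beta_{-i})$, which gives the columns. The covariance matrix of $\xi$ has operator norm $r(n-r)/\{n(n-1)\}$, so Bessel's inequality gives the bound on $M_\infty$.

The sampled covariance matrix is $B^{-1}\sum_j\chi_j\xi_j\T-\bar\chi\bar\xi\T$. Since $\|\xi\|^2=r(n-r)/n$ for every $S$, the error of the first term and the whole second term each have mean squared Frobenius norm at most $r(n-r)\varsigma^2/(nB)$. Rescaling proves the last claim.
\end{proof}

When $r/n\to1$, \eqref{many} gives $\E\varsigma^2\lesssim(n-r)D/n^2$. Under (A4), therefore,
\begin{equation}\label{mc2}
\E\|M-M_\infty\|_F^2=o(D/n).
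\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Let $a_i=\eps_iP_Sw_i/n$ for $i=1,\ldots,n$, and let $M_0$ be the matrix with these columns.

\textbf{Step 1. All subsamples select nearly the same face.}
Let $|T|=|T'|=r-1$. Combine \eqref{q} and \eqref{many}, with $t\sqrt{n\ell}=\kappa_n^{1/3}$ and $\kappa_n=(n-r)\ell/n$. This gives
\[
\E\,q(T,T')\lesssim\kappa_n^{1/3}D=o(D).
\]
We have $\|P_T-P_{T'}\|_F^2\le4q(T,T')$. For $i\notin T\cup T'$, independence then gives $\E\,\eps_i^2\|(P_T-P_{T'})w_i\|^2=o(D)$.

If $i\in S$, take $T'=S\setminus i$ and compare $P_{T'}$ with $P_S$ by \eqref{proj}. If $i\notin S$, take $T'=S\setminus1$ and use independence again, together with $\E\,q(T',S)=o(D)$. In both cases, uniformly over $T\not\ni i$ of size $r-1$,
\begin{equation}\label{common}
\E\|\eps_iP_Tw_i/n-a_i\|^2+\E\|d_{T,i}-a_i\|^2=o(D/n^2).
\end{equation}
In particular, $\E\|a_i\|^2\lesssim D/n^2$.

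\textbf{Step 2. Approximation of the jackknife.}
For $i\ne k$, the subsamples omitting both indices cancel in $\bar\beta_{-k}-\bar\beta_{-i}$. Hence
\[
\Sigma^{1/2}(\bar\beta_{-k}-\bar\beta_{-i})=\frac r{n-1}\,\mathop{\rm ave}_T\,(d_{T,i}-d_{T,k}),
\]
where $T$ ranges over sets of size $r-1$ that omit $i$ and $k$. Average over $k$, noting that $\bar\beta=n^{-1}\sum_k\bar\beta_{-k}$. By \eqref{common} and Jensen's inequality, the $i$th column of $M_\infty$ differs from $a_i-\bar a$ by a vector with second moment $o(D/n^2)$.

The mean $\bar a=n^{-2}P_S\Sigma^{-1/2}X\T\eps$ satisfies $\|\bar a\|^2\le L|A_S|\,\|X\T\eps\|_\infty^2/n^4$, where $X$ and $\eps$ refer to the full sample. So $\E\|\bar a\|^2\lesssim D\ell/n^3=o(D/n^2)$. With \eqref{mc2}, we conclude that
\begin{equation}\label{M}
\E\|M-M_0\|_F^2=o(D/n).
\end{equation}

\textbf{Step 3. Comparison with the error.}
The $n-r$ columns of $M_0$ outside $S$ contribute $o_p(D/n)$ to $\|M_0\|_F^2$. By \eqref{M}, \eqref{common} and \eqref{W},
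\[
\bar\sigma^2=\|M_0\|_F^2+o_p(D/n)=W_S/n+o_p(D/n).
\]
By Lemma \ref{gain}, both $n\bar\sigma^2/D$ and its reciprocal are $O_p(1)$. Next, \eqref{many} and Jensen's inequality give $\E\|\hb-\tb_S\|_\Sigma^2=o(D/n)$. Using (G1),
\[
\MSE=\|h_S\|_\Sigma^2+o_p(D/n)=\|X_Sh_S\|^2/n+o_p(D/n).
\]
Subtracting the two displays and applying \eqref{basic} proves i).

\textbf{Step 4. The operator norm.}
Apply (G1) for the full sample on the range of $P_S$. This gives
\[
\|M_0\|_{\rm op}^2\le(1+\delta)\sqrt D/n+\sum_i\|a_i\|^2I(\eps_i^2>\sqrt D).
\]
By \eqref{common}, we can bound the expectation of the sum by replacing $P_S$ with a projection $P_T$ that is independent of $Z_i$. Since $\E\{\eps^2I(\eps^2>\sqrt D)\mid x\}\to0$ uniformly, this expectation is $o(D/n)$. Together with \eqref{M}, this proves ii).

\textbf{Step 5. Length and exactness.}
Let $\Delta_s=K-\|\beta_{(s)}\|_1$. Feasibility of $\tb_S$ and $\beta$ implies
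\begin{equation}\label{cone}
\|h_S\|_1\le2\sqrt s\,\|h_S\|+2\Delta_s .
\end{equation}
On the event of Lemma \ref{good}, we have $n\|h_S\|^2\lesssim W_S\lesssim\sqrt{n\ell}\,\|h_S\|_1$. Hence $W_S\lesssim s\ell+\Delta_s\sqrt{n\ell}$, which proves iii).

For iv), optimality of $\tb_S$ gives
\begin{equation}\label{gap}
\widehat\eps_S\T X_Sh_S=K\|X_S\T\widehat\eps_S\|_\infty-\widehat\eps_S\T X_S\beta ,
\end{equation}
and the $j$th entry of $X_S\T\widehat\eps_S$ equals $\mathrm{sign}(\tb_{S,j})\|X_S\T\widehat\eps_S\|_\infty$ whenever $\tb_{S,j}\ne0$. Under the conditions of iv), $\|h_S\|^2\lesssim s\ell/n$ on the event of Lemma \ref{good}. Every nonzero entry of $\beta$ is then selected with the correct sign, so \eqref{gap} vanishes.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cover}]
In case a), the coverage event is unchanged when $x_*$ is multiplied by a positive scalar. We may therefore take $w_*=\Sigma^{-1/2}x_*$ to be standard Gaussian. In both cases $w_*$ then has independent centered coordinates, and
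\[
\var(\widehat\sigma_*^2\mid\mathcal D)\lesssim\|\Gamma\|_F^2\le\|\Gamma\|_{\rm op}\,\bar\sigma^2=o_p(\bar\sigma^4).
\]
Thus $\widehat\sigma_*/\bar\sigma\to1$ in probability. In case a), the prediction error is $N(0,\MSE)$ given $\mathcal D$, and Theorem \ref{main} finishes the proof.

In case b), by Lindeberg's theorem it suffices to show that $\|\Sigma^{1/2}(\hb-\beta)\|_\infty=o_p(\sqrt{D/n})$. By Step 3 we may replace $\hb-\beta$ with $h_S$. From \eqref{gap} and \eqref{basic},
\[
(K/L)\|X_S\T\widehat\eps_S\|_\infty\le W_S\lesssim K\sqrt{n\ell}.
\]
So $\|X_S\T X_Sh_S\|_\infty\lesssim\sqrt{n\ell}$. Then (G1) and the bound on row sums give
\[
\|\Sigma^{1/2}h_S\|_\infty\lesssim\|\Sigma h_S\|_\infty\lesssim\sqrt{\ell/n}+\delta\|h_S\|_\Sigma .
\]
It remains to check that $D/\ell\to\infty$. Let $U=X_S\T\eps_S$. Its coordinates have second moments of order $n$ and fourth moments $O(n^2)$, so $\E|U_j|\gtrsim\sqrt n$. For a small constant $c$, the vector
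\[
b=\beta+cn^{-1/2}\sum_{j\le\sqrt n}\mathrm{sign}(U_j)e_j
\]
is feasible. By (G1) and $\|\Sigma\|_{\rm op}\le L^2$, it gives $\E Q_S\ge(c_1c-c_2c^2)\sqrt n$, with constants $c_1,c_2>0$. Hence $D\gtrsim\sqrt n$.
\end{proof}

\section{Proofs of Theorems \ref{sharp} and \ref{lower}}

We now work in the standard model. Let $\mathcal V=\E\|\tb_S-\E\tb_S\|^2$ for $|S|=r$. The following lemma shows that the variance of the Lasso can be smaller than its error by a factor of $\ell$. It rests on Talagrand's $L^1$--$L^2$ argument \cite{talagrand,chat14}.

\begin{lemma}\label{super}
Let $r\asymp n$. If $\beta$ has $s\le p/2$ nonzero entries, then $\mathcal V\lesssim s/n+(n\ell)^{-1/2}$. If $\beta=Ke_1$, then $\mathcal V\lesssim1/n$.
\end{lemma}

\begin{proof}
Put $\Lambda=1$ in the first case and $\Lambda=\sqrt{\ell/n}$ in the second. We show that $\mathcal V\lesssim s/n+\Lambda/\sqrt{n\ell}$. Drop the subscript $S$, and let $\Pi$ be the projection onto $\{b-\beta:\|b\|_1\le K\}$. The vector $g=X\T\eps/\|\eps\|$ is standard Gaussian. We compare $h$ with
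\[
h^\circ=\Pi(X\T\eps/r)\qquad\text{and}\qquad h^*=\Pi(g/\sqrt r).
\]
Outside a negligible event, $\|g\|_\infty+\big|\|\eps\|-\sqrt r\big|\lesssim\sqrt\ell$. The variational inequalities show that each of the three vectors satisfies $\|\cdot\|^2\lesssim\sqrt{\ell/n}\,\|\cdot\|_1$. Each also has $\ell_1$ norm $O(\Lambda)$; in the second case this follows from \eqref{cone}. Therefore
\[
\|h^\circ-h^*\|^2\le(\|\eps\|/r-r^{-1/2})\,g\T(h^\circ-h^*)\lesssim\Lambda\ell/n=o(\Lambda/\sqrt{n\ell}).
\]
For $v=h-h^\circ$, the variational inequalities give $\|v\|^2\le v\T(I-X\T X/r)h$. Split $v$ into blocks of $m$ coordinates in decreasing order of magnitude, and apply (G1) to each block. This yields $\|v\|^2\le\delta\|h\|(\|v\|+\|v\|_1/\sqrt m)$. Since $\|h\|^2\lesssim\Lambda\sqrt{\ell/n}$ and $m\asymp\sqrt{n\ell}$,
\[
\|v\|^2\lesssim(\delta^2\ell+\delta\sqrt\ell)\,\Lambda/\sqrt{n\ell}=o(\Lambda/\sqrt{n\ell}).
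\]

It remains to bound the variance of $h^*$. Let $\mathcal E_j=\{g:\beta_j+h_j^*\ne0\}$, and let $\pi_j$ be its probability. The divergence of $\Pi$ is at least the number of nonzero coordinates of $\beta+h^*$ minus one. Gaussian integration by parts therefore gives
\[
\sum_j\pi_j\le1+\sqrt r\,\E g\T h^*\lesssim\Lambda\sqrt{n\ell}.
\]
By symmetry, $\pi_j\le p^{-1/3}$ when $\beta_j=0$ and $n$ is large.

As a function of $g$, the coordinate $h_j^*$ has gradient of norm at most $r^{-1/2}$, and this gradient vanishes almost everywhere outside $\mathcal E_j$. Let $g_u$ be a copy of $g$ with correlation $u$. The Gaussian covariance formula and Nelson's inequality $\Pr(g\in\mathcal E_j,\,g_u\in\mathcal E_j)\le\pi_j^{2/(1+u)}$ give
\[
\var\,h_j^*=\int_0^1\E\,\nabla h_j^*(g)\T\nabla h_j^*(g_u)\,du\le\frac1r\int_0^1\pi_j^{2/(1+u)}du\le\frac1r\min\Big\{1,\frac{2\pi_j}{\log(1/\pi_j)}\Big\}.
\]
Use the first bound on the support of $\beta$ and the second elsewhere, and sum over $j$.
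\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Put $\theta=\eta^{2/5}$, $a=\theta\sqrt{\ell/n}$ and $s=\lfloor K/(2a)\rfloor$. Fix $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Let $\Theta_\eta$ consist of the vectors with one entry equal to $a$ in each block and all other entries zero. For large $n$, $\log\lfloor p/s\rfloor\ge\ell/3$.

Draw $\beta$ uniformly from $\Theta_\eta$, and let $\beta'$ be a conditionally independent draw from its posterior. The mutual information between $\beta$ and the data is at most $nsa^2/2=s\theta^2\ell/2$. The blocks are independent, so their separate mutual informations sum to no more than this. By Fano's inequality in each block, the expected fraction of blocks on which $\beta'$ agrees with $\beta$ is at most $3\theta^2/2+o(1)$. Thus, with probability at least $1-3\theta^2-o(1)$,
\[
\|\beta-\beta'\|^2\ge sa^2\gtrsim\theta\sqrt{\ell/n}.
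\]
Let $\pi$ be the average over $\Theta_\eta$ of the probability in the theorem. By Jensen's inequality, $\pi^2$ is at most the probability that $I(x_*)$ has length at most $\eta(\ell/n)^{1/4}$ and contains both $x_*\T\beta$ and $x_*\T\beta'$. As $x_*$ is independent of $(\beta,\beta')$,
\[
\pi^2\le\Pr\{|x_*\T(\beta-\beta')|\le\eta(\ell/n)^{1/4}\}\le3\theta^2+C\eta/\sqrt\theta+o(1).
\]
The right side is $O(\eta^{4/5})+o(1)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Part i) follows from Corollary \ref{cover} a), with equality attained at $\beta=Ke_1$.

\textbf{Part iii).} By passing to subsequences, we may assume that $r/n$ converges. Fix $\eta$ and let $\beta\in\Theta_\eta$. Since $\E\varsigma^2\le\mathcal V$, Lemma \ref{mc} gives
\[
\E\widehat\sigma_*^2=\E\bar\sigma^2\lesssim r\mathcal V/(n-r).
\]
If $r\asymp n$, Lemma \ref{super} bounds this by a multiple of $\sqrt{\ell/n}/\kappa_n$. If $r=o(n)$, we use the usual slow rate \cite{chat13}. By \eqref{basic},
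\[
\|h_S\|^2\le2K\|X_S\T\eps_S\|_\infty/r+4K^2\|X_S\T X_S/r-I\|_{\max},
\]
and also $\|h_S\|^2\le4K^2$. Hence $\mathcal V\lesssim\sqrt{\ell/r}$ and $\E\bar\sigma^2\lesssim\sqrt{r\ell}/n$.

In both cases the interval has length $o_p\{(\ell/n)^{1/4}\}$, uniformly on $\Theta_\eta$. By Theorem \ref{lower}, its smallest coverage is at most $C\eta^{2/5}+o(1)$. Now let $\eta\to0$.

\textbf{Part ii).} In view of iii), we may assume that $\kappa_n\to\kappa\in(0,\infty)$. Then $r/n\to1$, so Lemmas \ref{one} and \ref{gain} apply. Take $\beta=Ke_1$. Inequality \eqref{Dlow}, with $t$ a small multiple of $\sqrt{\ell/n}$, gives $D\gtrsim\ell$. By Lemma \ref{super}, $\mathcal V\lesssim D/(n\ell)$.

As in Step 5, $W_S=\|X_Sh_S\|^2$ outside a negligible event. In the standard model, \eqref{W} gives $\E W_S\sim D$. Thus $\mu=\E h_S$ satisfies
\[
\|\mu\|^2\sim D/n,\qquad\E\|\hb-\beta-\mu\|^2\le\mathcal V=o(D/n).
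\]

Let $\omega_k$ be the total variance of the order-$k$ terms in the Hoeffding decomposition of $\tb_S$. Then $\sum_k\omega_k=\mathcal V$. By \eqref{lin},
\[
\sum_kk\omega_k\le r\,\E\|d_{S\setminus1,1}\|^2\sim D/n .
\]
The complete ensemble on $N$ observations has total variance $\sum_k\omega_k\binom rk/\binom Nk$. Comparing $N=n-1$ with $N=n$ gives
\begin{equation}\label{hoef}
\E\|M_\infty\|_F^2=\frac{n-1}n\sum_kk\omega_k\frac{\binom rk}{\binom{n-1}k}\le\sum_kk\omega_k\lambda^k,\qquad\lambda=\frac r{n-1}.
\end{equation}
Choose $k_0=c\ell$, with $c>0$ so small that $k_0\mathcal V\le D/(2n)$. The last sum is at most
\[
\lambda^{k_0}\sum_kk\omega_k+(1-\lambda^{k_0})k_0\mathcal V ,
\]
and $\lambda^{k_0}\to e^{-c\kappa}$. With \eqref{mc2}, this shows that
\[
\E\|M\|_F^2\le\{\gamma+o(1)\}\|\mu\|^2,\qquad\gamma=(1+e^{-c\kappa})/2<1 .
\]

Let $u=\mu/\|\mu\|$. Applying \eqref{hoef} to the scalar $u\T\tb_S$, and using \eqref{lin} and \eqref{mc2}, we get $\E\|M\T u\|^2=O(1/n)+o(D/n)=o(\|\mu\|^2)$. Write $x_*=g_1u+g_\perp$ with $g_\perp\perp u$. Then
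\[
x_*\T(\hb-\beta)/\|\mu\|=g_1+o_p(1),\qquad\widehat\sigma_*/\|\mu\|=Y+o_p(1),
\]
where $Y=\|M\T g_\perp\|/\|\mu\|$ is independent of $g_1\sim N(0,1)$ and $\E Y^2\le\gamma+o(1)$. The normal distribution function $\Phi$ is concave on $[0,\infty)$, so
\[
\E\,\CP\le2\,\E\,\Phi(z_{1-\alpha/2}Y)-1+o(1)\le2\Phi(z_{1-\alpha/2}\sqrt\gamma)-1+o(1).
\]
The limit of the right side is less than $1-\alpha$.
\end{proof}

\end{document}
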